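# On the alphabet size of unambiguous 1-uniform morphisms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many letters are needed to map a terminal-free pattern unambiguously onto a word of the same length. Nevisi and Reidenbach conjectured that every succinct pattern with $n\ge4$ variables has an unambiguous 1-uniform morphism over fewer than $n$ letters. The first main part refutes this conjecture by a pattern with four variables. It also proves the conjecture whenever $n\ge 4\Delta^2+2$, where $\Delta$ bounds the number of distinct left neighbours and of distinct right neighbours of each variable. For unrestricted patterns with five or more variables, the question remains open.

The second main part shows that the worst-case alphabet size is linear in $n$. At least $\lfloor n/2\rfloor$ letters can be necessary, even if no variable occurs more than six times. Moreover, the existence of an unambiguous 1-uniform morphism is NP-hard to decide for every fixed alphabet with at least four letters. For every $\epsilon>0$, the least alphabet size is NP-hard to approximate within $n^{1-\epsilon}$.

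## 1 Introduction

A terminal-free pattern is a string of variables, and a substitution replaces each of its variables by a word. The substitution is *unambiguous* if no other substitution, possibly an erasing one, turns the pattern into the same word. For instance, $x_1x_1x_2x_2x_3x_3$ can be mapped onto $\mathtt{aabbaa}$ in only one way, but onto $\mathtt{aaaabb}$ in several.

Reidenbach [6] shows that the learnability of terminal-free E-pattern languages depends on the existence of words with restricted ambiguity. The patterns that matter here are the *succinct* ones, i.e. the shortest generators of their languages. By a theorem of Freydenberger, Reidenbach and Schneider [1], these are exactly the patterns that have an unambiguous nonerasing substitution, and two letters always suffice. The words constructed in both papers are much longer than the pattern, and Section 4.2 of [6] identifies their length as an obstacle to efficient learning.

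The shortest nonerasing substitutions are the *1-uniform* ones, which map each variable onto a single letter. A succinct pattern with $n$ variables trivially has an unambiguous one over $n$ letters. Nevisi and Reidenbach [5] ask which smaller alphabets suffice, and they conjecture that one letter can always be saved if $n\ge4$. They prove this for patterns in which every variable occurs exactly twice, and for some further families. In the other direction, they give patterns that need three letters. We are not aware of any larger lower bound, nor of any result on the complexity of the problem.

In Section 4 we show that the conjecture is false (Theorem 8). We also show that it is true if the number of variables is large compared with the number of neighbours that a variable can have (Theorem 9). This covers all patterns in which no variable occurs more than $\frac12\sqrt{n-2}$ times. In Section 5 we raise the lower bound from $3$ to $\lfloor n/2\rfloor$ (Theorem 11), which determines the worst case up to a constant factor. Finally, we encode the chromatic number of an arbitrary graph as the least alphabet size of a pattern (Theorem 12). Hence, unless P = NP, the problem posed in [5] has no polynomial-time criterion for any fixed alphabet with four or more letters.

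The lower bounds of Section 5 use variables that are held in place at one occurrence, but can slide onto any equally coloured variable at another. The positive result rests on an analysis of such displacements, which is prepared in Section 3. Comparing the length of a prefix with that of its image is a familiar technique for fixed points of morphisms; see Holub [3]. Our condition on neighbours is modelled on Theorem 5 of [5], which concerns patterns whose variables are all equally frequent.

## 2 Definitions and preliminary results

Let $X=\{x_0,x_1,x_2,\dots\}$ be the set of variables. A *pattern* is a string $\alpha\in X^+$. We write $\mathrm{var}(\alpha)$ for its set of variables, $|\alpha|_x$ for the number of occurrences of $x$, and $\alpha[q]$ for the variable at position $q$. The empty string is $\varepsilon$. A variable of $\alpha$ is *rarest* if it minimises $|\alpha|_x$. If $yx$ is a substring of $\alpha$, then $y$ is a *left neighbour* of $x$, and $x$ is a *right neighbour* of $y$. The *environment* of $x$ is the longest string $uxv$ such that every occurrence of $x$ is preceded by $u$ and followed by $v$.

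A *substitution* is a morphism $\sigma:\mathrm{var}(\alpha)^*\to\Sigma^*$. It is *ambiguous* if $\tau(\alpha)=\sigma(\alpha)$ for some substitution $\tau\ne\sigma$, and *unambiguous* otherwise. A pattern is *succinct* if no shorter pattern has the same set of images over an alphabet with at least two letters, and it is *prolix* otherwise. We rely on the following characterisation.

**Theorem 1** (Head [2]; Reidenbach [6], Theorem 7 and Corollary 9). *For a pattern $\alpha$, the following are equivalent.*

1. *$\alpha$ is prolix.*
2. *$\phi(\alpha)=\alpha$ for a morphism $\phi$ that is not the identity on $\mathrm{var}(\alpha)$.*
3. *There are a proper subset $E$ of $\mathrm{var}(\alpha)$ and patterns $B_e$, $e\in E$, such that $B_e$ contains $e$ exactly once and no other variable of $E$, and $\alpha$ is a concatenation of copies of the $B_e$.*

In statement 3, every occurrence of $e\in E$ lies in a copy of $B_e$. Thus $B_e$ is part of the environment of $e$.

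For a succinct pattern $\alpha$, let $\kappa(\alpha)$ be the least size of an alphabet over which $\alpha$ has an unambiguous 1-uniform substitution. By Theorem 1, mapping the variables onto distinct letters is unambiguous, so $\kappa(\alpha)\le|\mathrm{var}(\alpha)|$. For a prolix pattern, every 1-uniform $\sigma$ is ambiguous, since $\sigma\circ\phi\ne\sigma$ for the morphism that maps each $e\in E$ onto $B_e$ and erases all other variables.

For distinct variables $x,y$, let $\sigma_{x,y}$ map $x$ and $y$ onto the letter $*$, and every other variable onto a letter of its own. We denote that letter like the variable.

**Conjecture 2** (Nevisi, Reidenbach [5], Conjectures 1 and 2). *If $\alpha$ is succinct and $|\mathrm{var}(\alpha)|\ge4$, then $\kappa(\alpha)<|\mathrm{var}(\alpha)|$. More precisely, some $\sigma_{x,y}$ is unambiguous.*

The two versions are equivalent, by the next observation.

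**Lemma 3.** *If $\sigma_{x,y}$ is ambiguous, then so is every 1-uniform $\sigma$ with $\sigma(x)=\sigma(y)$.*

PROOF. Write $\sigma=\pi\circ\sigma_{x,y}$, where $\pi$ maps letters onto letters. Let $\tau\ne\sigma_{x,y}$ satisfy $\tau(\alpha)=\sigma_{x,y}(\alpha)$. Then $\tau$ is not 1-uniform. Hence $\pi\circ\tau\ne\sigma$, and both substitutions map $\alpha$ onto the same word. □

## 3 Preparatory technical considerations

Let $\sigma$ be 1-uniform, and let $\tau(\alpha)=\sigma(\alpha)$. For $0\le q\le|\alpha|$, define the *displacement*

$$\delta(q):=|\tau(\alpha[1]\cdots\alpha[q])|-q .$$

Then $\delta(0)=\delta(|\alpha|)=0$, and $\delta(q)-\delta(q-1)=|\tau(\alpha[q])|-1\ge-1$. If $a<b$ are consecutive zeros of $\delta$, we call the interval of positions $a+1,\dots,b$ a *block*.

In the factorisation of $\sigma(\alpha)$ given by $\tau$, the letter at position $q$ is the $t$-th letter of the image of some position $p$. We call $p$ the *parent* of $q$, and we say that the *slot* $(\alpha[p],t)$ *covers* $q$. A slot $(e,t)$ covers exactly $|\alpha|_e$ positions, and all of them have the same image under $\sigma$.

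A *root* is a position that is its own parent. A variable $e$ is *anchored* if all its occurrences $s$ are roots and have the same value $\delta(s-1)$.

**Lemma 4.**

1. *A position $s$ is a root if and only if $\delta(s-1)\le0\le\delta(s)$. Every block contains exactly one root.*
2. *Let $q\ne s$ belong to the block with root $s$. If $q>s$, then its parent $p$ satisfies $s\le p<q$. If $q<s$, then $q<p\le s$.*
3. *If some slot $(e,t)$ covers only occurrences of $e$, then $e$ is anchored.*

PROOF. The parent of $q$ is at least $q$ if and only if $\delta(q-1)\le0$. It is at most $q$ if and only if $\delta(q)\ge0$. Since $\delta$ drops by at most one in each step, its nonzero values within a block are first negative and then positive. This gives statement 1. Statement 2 follows because the parent is a nondecreasing function of the position.

In statement 3, the slot covers all $|\alpha|_e$ occurrences of $e$, in their natural order. So every occurrence $s$ is its own parent, and $\delta(s-1)=1-t$. □

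**Example 5.** Let $\alpha=x_1x_2x_1x_3x_2x_1x_3$ and $\sigma=\sigma_{x_1,x_3}$. Then $\tau(x_1)=*$, $\tau(x_2)=x_2*$ and $\tau(x_3)=\varepsilon$ yield $\tau(\alpha)=\sigma(\alpha)$. The blocks spell $x_1$, $x_2x_1x_3$ and $x_2x_1x_3$, and $x_2$ is anchored. The first occurrence of $x_1$ is a root, whereas the other two have slid onto $x_3$.

We call $y\ne x$ *remote* from $x$ if neither $xy$ nor $yx$ is a substring of $\alpha$, and $x$ and $y$ have no common left neighbour and no common right neighbour. For remote variables, every ambiguity resembles that of Example 5.

**Lemma 6.** *Let $\alpha$ be succinct, let $x$ be rarest, and let $y$ be remote from $x$. Suppose that $\tau\ne\sigma_{x,y}$ and $\tau(\alpha)=\sigma_{x,y}(\alpha)$. Then the following hold.*

1. *For every anchored variable $e$, all blocks rooted at an occurrence of $e$ spell the same pattern $B_e$.*
2. *Every other block is a single occurrence of $y$. Such a block exists, and $y$ is not rarest.*
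3. *There is an anchored rarest variable $e\ne x$ such that $B_e$ contains $x$ exactly once, with an occurrence of $y$ between $e$ and $x$.*

We call a variable $e$ as in statement 3 a *carrier* for $y$.

PROOF. *ad 1.* Let $s,s'$ be occurrences of $e$. Suppose that the $d\ge1$ variables starting at $s$ equal those starting at $s'$. Then the displacements agree along these two stretches, so either both blocks end there or neither does.

If neither does, then by Lemma 4 the parents of $s+d$ and $s'+d$ lie at corresponding places of the two stretches, and the same slot covers both positions. Thus $\alpha[s+d]$ and $\alpha[s'+d]$ have the same image under $\sigma_{x,y}$. They also have a common left neighbour. As $y$ is remote from $x$, they are equal. By induction, the two blocks agree to the right of their roots. The left side is symmetric.

*ad 2.* Let $s$ be a root whose variable $z$ is not anchored, and let the slot $(z,t)$ cover $s$. By Lemma 4, this slot also covers a variable $\bar z\ne z$. Hence $\{z,\bar z\}=\{x,y\}$.

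Suppose that $\tau(z)$ contains a letter other than $*$. Choose such a letter $b$ as close as possible to the $t$-th letter, say on its right. Then $\alpha$ has substrings $zub$ and $\bar zu'b$ with $u,u'\in\{x,y\}^*$. Since $x$ and $y$ are never adjacent, $u\in z^*$ and $u'\in\bar z^*$. So $b$ is a common right neighbour of $x$ and $y$, a contradiction. Thus $\tau(z)=*^d$ for some $d\ge1$.

If $d\ge2$, then $\delta(s)>0$ or $\delta(s-1)<0$. By symmetry, assume the former. We claim that every position of the block to the right of $s$ carries $z$. Inductively, its parent carries $z$, so it carries $x$ or $y$. Its left neighbour is $z$, so it carries $z$ itself. But then $\delta$ keeps increasing, and the block never ends. Therefore $\tau(z)=*$. This gives $\delta(s-1)=\delta(s)=0$, so the block is $\{s\}$.

Assume that there is no block of this kind. Anchored variables occur only as roots. So the morphism that maps each anchored $e$ onto $B_e$, and erases all other variables, fixes $\alpha$. It is not the identity, because $\tau\ne\sigma_{x,y}$ forces a block of length at least two. This contradicts succinctness.

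Hence some $z\in\{x,y\}$ is not anchored and forms a block of length one. All roots carrying $z$ have displacement zero, so another occurrence of $z$ is not a root. That occurrence lies in a copy of some $B_e$. Counting all copies of $B_e$ and the block of length one, we obtain $|\alpha|_z>|\alpha|_e\ge|\alpha|_x$. Therefore $z=y$, and $y$ is not rarest.

*ad 3.* Since $y$ is not anchored, its only slot covers an occurrence of $x$. This occurrence has a parent carrying $y$, so it is not a root. It thus lies in a copy of some $B_e$, where $e\notin\{x,y\}$. By Lemma 4, its parent lies between it and $e$. Finally,

$$|\alpha|_x\ge|B_e|_x\cdot|\alpha|_e\ge|\alpha|_e\ge|\alpha|_x ,$$

so $e$ is rarest and $|B_e|_x=1$. □

The last lemma of this section shows that a carrier cannot be used twice.

**Lemma 7.** *Let $\alpha$ be succinct and $x$ rarest. Let $y\ne y'$ be remote from $x$, and let $\tau$ and $\tau'$ witness the ambiguity of $\sigma_{x,y}$ and $\sigma_{x,y'}$, respectively. Then no variable is a carrier for both $y$ and $y'$.*

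PROOF. Assume that $e$ is a carrier for both. We use primes for the notions that refer to $\tau'$.

The copies of $B_e$ contain all occurrences of $x$, and so do the copies of $B'_e$. Hence the first occurrences of $e$ and $x$ share a block under both substitutions, and $y$ and $y'$ occur between them. Consequently, $y'$ is not anchored under $\tau$. By Lemma 6, no root of $\tau$ carries $y'$. Likewise, no root of $\tau'$ carries $y$.

Let $r(q)$ and $r'(q)$ be the roots of the two blocks containing a position $q$, and let $\psi:=r'\circ r$. This map is nondecreasing, so iterating it takes every position to a fixed point. The positions taken to a given fixed point form an interval, which we call its *zone*. The zones partition the positions of $\alpha$.

*Claim 1. If $q$ is a fixed point and $p:=r(q)$, then $\alpha[p]$ is anchored under $\tau$, and $\alpha[q]$ is anchored under $\tau'$. Moreover, every occurrence of $\alpha[q]$ is a fixed point.*

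*Proof (Claim 1).* If $\alpha[p]$ were not anchored under $\tau$, its block would be a single $y$. Then $q=p$ would be a root of $\tau'$ carrying $y$, which is impossible. Since $r'(p)=q$, the same argument applies to $\alpha[q]$.

Now let $\tilde q$ be any occurrence of $\alpha[q]$. Its $\tau'$-block spells $B'_{\alpha[q]}$, so it has $\alpha[p]$ at position $\tilde p:=\tilde q+p-q$. The $\tau$-block of $\tilde p$ spells $B_{\alpha[p]}$, so it contains $\tilde q$. Hence $\psi(\tilde q)=\tilde q$. □ (Claim 1)

*Claim 2. The pattern spelled by the zone of a fixed point $q$ depends only on $\alpha[q]$.*

*Proof (Claim 2).* Put $Z_0:=\{q\}$, $Y_i:=(r')^{-1}(Z_i)$ and $Z_{i+1}:=r^{-1}(Y_i)$. Each $Z_i$ is an interval containing $q$, and each $Y_i$ is an interval containing $p$. The zone is the union of the $Z_i$. We show by induction that $\alpha[q]$ determines the locations of these intervals relative to $q$, as well as the patterns they spell.

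Suppose that this holds for $Z_i$. Since $\alpha[q]$ is anchored under $\tau'$, the values of $\delta'$ along $Z_i$ are determined, and therefore so are the roots of $\tau'$ in $Z_i$. By Lemma 6, the variable at a root determines its block. As $Y_i$ is the union of these blocks, it is determined. The step from $Y_i$ to $Z_{i+1}$ is the same, using $\tau$, $\delta$ and the anchored variable $\alpha[p]$. □ (Claim 2)

Map each variable that occurs at a fixed point onto the pattern spelled by its zone, and erase all other variables. By the two claims, this morphism is well defined and fixes $\alpha$. It erases $y$, because fixed points are roots of $\tau'$. This contradicts succinctness. □

## 4 The conjecture of Nevisi and Reidenbach

Our first main result refutes Conjecture 2.

**Theorem 8.** *There is a succinct pattern with four variables for which every 1-uniform substitution over at most three letters is ambiguous.*

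The proof is given in Section 4.1. On the other hand, the variables of a counterexample must have many different neighbours, relative to their number.

**Theorem 9.** *Let $\alpha$ be a succinct pattern in which every variable has at most $\Delta$ distinct left neighbours and at most $\Delta$ distinct right neighbours. If $|\mathrm{var}(\alpha)|\ge4\Delta^2+2$, then for every rarest variable $x$ there is a variable $y$ such that $\sigma_{x,y}$ is unambiguous.*

The proof is given in Section 4.2. A variable with at most $f$ occurrences has at most $f$ neighbours on each side, which yields the following.

**Corollary 10.** *Conjecture 2 holds for every succinct pattern with at least $4f^2+2$ variables, each of which occurs at most $f$ times.*

### 4.1 Proof of Theorem 8

In this subsection we write $1,2,3,4$ for $x_1,x_2,x_3,x_4$. Let $\alpha:=\beta\gamma$, where

$$\beta:=44\,3\,44\,1\,44\,2\,44\,3\,44,\qquad\gamma:=44\,3\,44\,2\,44\,1\,44\,3\,44 .$$

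*The pattern $\alpha$ is succinct.* The environments of $1,2,3,4$ are $44\,1\,44$, $44\,2\,44$, $44\,3\,44$ and $4$, respectively. Assume a factorisation as in statement 3 of Theorem 1. None of $1,2,3$ lies in the environment of another variable, so all three belong to $E$. Hence $4\notin E$.

The beginning and the end of $\alpha$ force $B_3=44\,3\,44$. In $\beta$, the two copies of $B_3$ leave $1\,44\,2$ between them, and in $\gamma$ they leave $2\,44\,1$. Thus $B_1$ begins and ends with $1$, and $B_2$ begins and ends with $2$. So $B_1=1$ and $B_2=2$, and the substring $44$ between them is not accounted for. This is a contradiction.

*Every $\sigma_{i,j}$ is ambiguous.* In each case we give a substitution $\tau\ne\sigma_{i,j}$ that agrees with $\sigma_{i,j}$ on both $\beta$ and $\gamma$. We always set $\tau(4):=\varepsilon$, so that

$$\tau(\beta)=\tau(3)\tau(1)\tau(2)\tau(3),\qquad\tau(\gamma)=\tau(3)\tau(2)\tau(1)\tau(3).$$

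*Case $\{1,2\}$.* Here $\sigma_{1,2}(\beta)=\sigma_{1,2}(\gamma)$. Let $\tau(1)$ be this word, and let $\tau(2):=\tau(3):=\varepsilon$.

*Case $\{2,3\}$.* Let $\tau(1):=4{*}44144{*}4$, $\tau(2):=4{*}4$ and $\tau(3):=4$. Then

$$\tau(\beta)=44{*}44\,1\,44{*}44{*}44=\sigma_{2,3}(\beta),\qquad\tau(\gamma)=44{*}44{*}44\,1\,44{*}44=\sigma_{2,3}(\gamma).$$

*Case $\{2,4\}$.* Let $\tau(1):=1$, $\tau(2):=*^3$ and $\tau(3):=*^2\,3\,*^2$. Then

$$\tau(\beta)=*^2\,3\,*^2\,1\,*^5\,3\,*^2=\sigma_{2,4}(\beta),\qquad\tau(\gamma)=*^2\,3\,*^5\,1\,*^2\,3\,*^2=\sigma_{2,4}(\gamma).$$

*Case $\{3,4\}$.* Let $\tau(1):={*}1{*}$, $\tau(2):={*}2{*}$ and $\tau(3):=*^4$. Then

$$\tau(\beta)=*^5\,1\,*^2\,2\,*^5=\sigma_{3,4}(\beta),\qquad\tau(\gamma)=*^5\,2\,*^2\,1\,*^5=\sigma_{3,4}(\gamma).$$

Exchanging $1$ and $2$ exchanges $\beta$ and $\gamma$. So the cases $\{1,3\}$ and $\{1,4\}$ follow from the cases $\{2,3\}$ and $\{2,4\}$.

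A 1-uniform substitution over at most three letters identifies two variables. By Lemma 3, it is ambiguous. □

### 4.2 Proof of Theorem 9

Let $x$ be rarest. At most $2\Delta$ variables are adjacent to $x$. At most $\Delta(\Delta-1)$ other variables share a left neighbour with $x$, and at most as many share a right neighbour. So at most $2\Delta^2$ variables $y\ne x$ are not remote from $x$, and at least $2\Delta^2+1$ are remote.

Assume that $\sigma_{x,y}$ is ambiguous for every remote $y$. By statement 2 of Lemma 6, no remote variable is rarest. Hence there are at most $2\Delta^2$ rarest variables other than $x$. By statement 3, each remote variable has one of these as a carrier. So two remote variables share a carrier, contrary to Lemma 7. □

## 5 The size of the target alphabet

Theorem 9 saves a single letter. One might hope that a far smaller alphabet suffices, at least if the variables occur only a few times. The next theorem rules this out.

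**Theorem 11.** *For every $n\ge4$ there is a succinct pattern $\alpha$ with $n$ variables and length at most $4n$ such that every variable occurs two or six times and $\kappa(\alpha)\ge\lfloor n/2\rfloor$.*

Thus the maximum of $\kappa$ over all succinct patterns with $n$ variables is $\Theta(n)$. The proof, given in Section 5.1, forces half of the variables to receive pairwise distinct letters. A variant of the construction enforces the constraints of an arbitrary graph $G$. Let $\chi(G)$ denote its chromatic number.

**Theorem 12.** *From a graph $G$ with $t\ge2$ vertices, one can compute in polynomial time a succinct pattern $\alpha_G$ with $6t-4$ variables such that*

$$\chi(G)\le\kappa(\alpha_G)\le\max\{\chi(G),3\}+1 .$$

The proof is given in Section 5.2.

**Corollary 13.**

1. *For every fixed alphabet $\Sigma$ with $4\le|\Sigma|<\infty$, it is NP-hard to decide whether a succinct pattern has an unambiguous 1-uniform substitution over $\Sigma$.*
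2. *For every $\epsilon>0$, it is NP-hard to approximate $\kappa(\alpha)$ within a factor of $|\mathrm{var}(\alpha)|^{1-\epsilon}$.*

PROOF. Khanna, Linial and Safra [4] show that it is NP-hard to distinguish $\chi(G)\le3$ from $\chi(G)\ge5$. Add $|\Sigma|-4$ vertices to $G$, each adjacent to all other vertices. The two cases become $\chi\le|\Sigma|-1$ and $\chi\ge|\Sigma|+1$. By Theorem 12, they give $\kappa\le|\Sigma|$ and $\kappa>|\Sigma|$, respectively.

Zuckerman [7] shows that, for every $\epsilon>0$, it is NP-hard to approximate the chromatic number of a graph with $t$ vertices within $t^{1-\epsilon}$. Statement 2 follows, since $\chi(G)\le\kappa(\alpha_G)\le4\chi(G)$ and $\alpha_G$ has fewer than $6t$ variables. □

### 5.1 Proof of Theorem 11

Let $t:=\lfloor n/2\rfloor\ge2$. We use distinct variables $x_1,\dots,x_t,y_1,\dots,y_t$, and we read $x_i$ and $y_i$ as $\varepsilon$ if $i>t$. Define

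$$\gamma_i:=y_i\,x_i\,x_{i+1}\,x_i,\qquad\beta:=\gamma_1\gamma_2\cdots\gamma_t,\qquad\alpha:=x_1\,\beta\,\beta\,x_1 .$$

If $n$ is odd, append $zz$ to $\alpha$, where $z$ is a new variable. Each $x_i$ occurs six times, and every other variable occurs twice. Hence $|\alpha|\le4n$.

*The pattern $\alpha$ is succinct.* Assume a factorisation as in statement 3 of Theorem 1. Every $x_i$ has two different left neighbours and two different right neighbours. So its environment is just $x_i$, and $B_{x_i}=x_i$ whenever $x_i\in E$. The same conclusion holds for $z$, if it is present.

The first position of $\alpha$ is not in the environment of any $y_i$, because the first copy of $\beta$ is preceded by $x_1$ and the second by $x_t\ne x_1$. Therefore $x_1\in E$.

If $x_i\in E$ and $i<t$, then the substring $x_ix_{i+1}x_i$ forces $x_{i+1}$ to be a factor on its own, so $x_{i+1}\in E$. Thus $E$ contains every $x_i$. Each $y_i$ stands between two of these variables, so $y_i\in E$. The suffix $x_1zz$, if present, gives $z\in E$. Hence $E=\mathrm{var}(\alpha)$, a contradiction.

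*At least $t$ letters are needed.* Let $\sigma$ be 1-uniform, and suppose that $\sigma(x_s)=\sigma(x_u)$ with $s<u\le t$. Put $d:=u-s$, and define

$$
\begin{aligned}
\tau(y_s)&:=\sigma(\gamma_s\cdots\gamma_{u-1}\,y_u),\\
\tau(x_i)&:=\sigma(x_{i+d})\quad\text{for }i\ge s,\\
\tau(y_i)&:=\sigma(y_{i+d})\quad\text{for }i>s .
\end{aligned}
$$

On all remaining variables, let $\tau$ agree with $\sigma$.

Since $\tau(x_s)=\sigma(x_u)=\sigma(x_s)$, we have $\tau(x_1)=\sigma(x_1)$, and $\tau(\gamma_i)=\sigma(\gamma_i)$ for $i<s$. Moreover, $\tau(\gamma_s)=\sigma(\gamma_s\cdots\gamma_u)$, and $\tau(\gamma_i)=\sigma(\gamma_{i+d})$ for $i>s$. Consequently $\tau(\beta)=\sigma(\beta)$ and $\tau(\alpha)=\sigma(\alpha)$. As $|\tau(y_s)|>1$, the substitution $\sigma$ is ambiguous.

An unambiguous 1-uniform substitution therefore maps $x_1,\dots,x_t$ onto distinct letters. □

### 5.2 Proof of Theorem 12

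Let $m:=2t-1$. We identify the vertices of $G$ with the odd numbers $1,3,\dots,m$, and we use distinct variables $x_0,\dots,x_m$ and $y_i,z_i$ for $1\le i<m$. These are $6t-4$ variables.

For $1\le i<m$, let $\eta_i$ be the concatenation of the squares $x_ux_u$ over all neighbours $u>i$ of $i$ in $G$, in increasing order of $u$. In particular, $\eta_i=\varepsilon$ for even $i$. Define

$$\beta_0:=x_1,\qquad\beta_i:=y_i\,x_i\,x_{i+1}\,x_i\,\eta_i\,z_i\quad(1\le i<m),$$

$$\alpha_G:=x_0\,\beta_0^{\,m+2}\,x_0\,\beta_1^{\,m+2}\,x_0\cdots x_0\,\beta_{m-1}^{\,m+2}\,x_0 .$$

The variable $x_0$ occurs $m+1$ times, and every other variable occurs at least $m+2$ times.

*The lower bound.* Let $\sigma$ be 1-uniform, and let $\sigma(x_s)=\sigma(x_u)$ for an edge $\{s,u\}$ with $s<u$. Put $\tau(x_i):=\sigma(x_i)$ for $i\le s$, and $\tau(x_i):=\varepsilon$ for $i>s$. The remaining variables are treated as follows.

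- For $1\le i<s$, write $\eta_i=\eta'\eta''$, where $\eta''$ is the suffix formed by the variables with index greater than $s$. Put $\tau(y_i):=\sigma(y_i)$ and $\tau(z_i):=\sigma(\eta''z_i)$.
- For $i=s$, write $\eta_s=\eta'x_ux_u\eta''$. Put $\tau(y_s):=\sigma(y_sx_sx_{s+1}x_s\eta')$ and $\tau(z_s):=\sigma(\eta''z_s)$.
- For $i>s$, put $\tau(y_i):=\sigma(\beta_i)$ and $\tau(z_i):=\varepsilon$.

Then $\tau(\beta_i)=\sigma(\beta_i)$ for all $i$. For $i=s$, this holds because the two occurrences of $x_s$ supply the word $\sigma(x_ux_u)$. Hence $\sigma$ is ambiguous. So every unambiguous 1-uniform substitution induces a proper colouring of $G$.

*The upper bound.* Colour $G$ properly, using a palette of $\max\{\chi(G),3\}$ letters. For odd $i$, let $\sigma(x_i)$ be the colour of $i$. For even $i\ge2$, choose $\sigma(x_i)$ from the palette, different from $\sigma(x_{i-1})$ and $\sigma(x_{i+1})$. Choose $\sigma(y_i)$ and $\sigma(z_i)$ from the palette, different from $\sigma(x_i)$. Finally, let $\sigma(x_0):=\#$ be a new letter. For $1\le i<m$, the letter $\sigma(x_i)$ then occurs in $\sigma(\beta_i)$ exactly at the second and the fourth position.

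Let $\tau(\alpha_G)=\sigma(\alpha_G)$. This word contains $\#$ exactly $m+1$ times. All variables other than $x_0$ are too frequent to produce $\#$, so $\tau(x_0)$ contains it exactly once. Furthermore, $\tau(x_0)$ is both a prefix and a suffix of a word that begins and ends with $\#$. Hence $\tau(x_0)=\#$.

Cutting at the occurrences of $\#$ gives $\tau(\beta_i)^{m+2}=\sigma(\beta_i)^{m+2}$, and thus $\tau(\beta_i)=\sigma(\beta_i)$, for all $i$. In particular, $\tau(x_1)=\sigma(x_1)$.

Suppose that $\tau(x_i)=\sigma(x_i)$ for some $1\le i<m$. Then the two occurrences of $x_i$ in $\beta_i$ must produce the second and the fourth letter of $\sigma(\beta_i)$. This forces $\tau(y_i)=\sigma(y_i)$ and $\tau(x_{i+1})=\sigma(x_{i+1})$. By induction, $\tau$ and $\sigma$ agree on all $x_i$ and $y_i$. The equations $\tau(\beta_i)=\sigma(\beta_i)$ then give $\tau(z_i)=\sigma(z_i)$.

So $\sigma$ is unambiguous. In particular, $\alpha_G$ is succinct, and both bounds on $\kappa(\alpha_G)$ hold. □

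### 5.3 Some remarks on the proofs

In both constructions, the substring $x_ix_{i+1}x_i$ holds $x_{i+1}$ in place as long as $x_i$ is not displaced. If $x_i$ shares its letter with a suitable later variable, then it can slide onto that variable, and the rest of the chain is released. A single coincidence between two distant variables can therefore make the substitution ambiguous.

The sliding variable leaves a gap, which has to be filled by a rarer one. This is why Theorem 9 starts from a rarest variable. It also explains the factor $1/2$ in Theorem 11, where each $x_i$ has its own auxiliary variable $y_i$.

## 6 Conclusion

We have refuted the conjecture of Nevisi and Reidenbach, and we have proved its assertion for patterns with at least $4\Delta^2+2$ variables. We have also shown that the worst-case alphabet size of unambiguous 1-uniform morphisms is linear in the number of variables, and that the least alphabet size is as hard to approximate as the chromatic number. This contrasts with nonerasing substitutions of unrestricted length, for which two letters suffice for every succinct pattern [1].

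Three questions remain open. Our counterexample has four variables, and we have not determined whether one with five or more exists. The best constant in Theorem 11 lies between $1/2$ and $1$. Finally, Corollary 13 does not cover alphabets with two or three letters.
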